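\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ut}{\mathsf{U}}
\newcommand{\Uh}{\widehat{\mathsf{U}}}
\newcommand{\LDC}{\Lambda_{\mathsf{DC}}}
\newcommand{\Reg}{\mathsf{Reg}}

\begin{document}

\title{Integrating over Gaps: A Short Proof of the Regret Bound in the Game of Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) commits to an acceptance threshold, and a strategic adversary responds by balancing the error it causes against the risk of rejection. Akbari Nodehi, Moradi, and Maddah-Ali showed that a DC that does not know the adversary's utility can achieve sublinear cumulative regret from acceptance feedback alone. Their proof is a reduction to a general theorem on the zooming algorithm for metric-space bandits.

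In this paper, we give a short, self-contained proof of their bound, for the same algorithm and under the same assumptions, with an explicit constant. We observe that the regret is exactly the integral, over all scales $r$, of the expected number of rounds whose gap lies in $(r/2,r]$. We bound this number by showing that one particular play cannot occur in any small set of thresholds at that scale. The standard analysis uses a gap invariant for all active arms, a pairwise separation lemma, a dyadic sum with a cutoff, and a regret bound for each phase. Our proof needs none of these steps.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Error-correcting codes protect data against corrupted nodes as long as enough of the nodes are honest~\cite{SudanBook}. An open decentralized system cannot certify this condition, but it can withhold payment when the reports it receives are inconsistent. The game of coding~\cite{GoCJournal} describes the resulting incentives. A data collector (DC) announces how much disagreement it will tolerate, and an adversary then tries to distort the DC's estimate without being rejected. The model has since been developed for Sybil attacks~\cite{GoCSybil} and for vector-valued computations~\cite{GoCVector}.

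If the adversary's utility is unknown, the DC has to find a good threshold by experiment. An explore-then-commit method was given in~\cite{GoCUnknown}. Akbari Nodehi, Moradi, and Maddah-Ali~\cite{Source} then considered the loss accumulated during learning. They proposed a zooming algorithm driven by accept/reject feedback and bounded its regret over $T$ rounds by $T^{(d_z+1)/(d_z+2)}$, up to constant and logarithmic factors, where $d_z$ is the zooming dimension. Their proof verifies the hypotheses of a theorem of Kleinberg, Slivkins, and Upfal~\cite[Theorem~4.2]{KSU08}, which supplies the regret analysis.

The simplest direct analyses of zooming that we know are those of~\cite[Section~2]{KSU08} and of the textbook~\cite[Section~4.3]{Slivkins}; see also~\cite{KSU19}. They first relate the gap of every active arm to its confidence radius at every time, and deduce that active arms are pairwise separated. They then sort the arms into dyadic classes, treat the classes above and below a cutoff differently, and balance the two contributions. When the algorithm runs in phases, the resulting bounds are added over the phases. Potfer and Perchet~\cite{PotferPerchet} recently bounded the regret of another algorithm by an integral over the arm space, also by way of a dyadic decomposition.

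We start instead from the identity
\begin{align}
    \gamma=\int_0^\infty \mathbf{1}\{r/2<\gamma\leq r\}\,dr,
    \qquad \gamma\geq0,
    \label{eq:identity}
\end{align}
which holds because the integrand is the indicator of $[\gamma,2\gamma)$. When $\gamma$ is the gap of a threshold, the integrand describes precisely the annulus that appears in the definition of the zooming dimension. It is therefore enough to count the rounds spent in a single annulus. These counts add over phases, and one integration turns them into the regret.

The paper makes two simplifications. First, \eqref{eq:identity} replaces the dyadic classes, the separate treatment of small gaps, and the phase-by-phase regret bounds. Second, we count the rounds in an annulus by examining one value of one counter in each covering set, which replaces the gap invariant and the separation lemma. No result on bandits is invoked.

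The remaining ingredients are known. Lemma~\ref{lem:optimism} combines the optimism argument of~\cite[Lemma~2.5]{KSU08} with the transfer of confidence from acceptance rates to utilities in~\cite[Lemma~1]{Source}, and we prove it in full. The fact that a covering set holds at most one active arm is also due to~\cite{KSU08}; only our route to it is shorter. Looking at a critical sample count is the idea behind the analysis of UCB1~\cite{Auer}. Finally, \eqref{eq:identity} is a variant of the layer-cake formula, and counts of suboptimal rounds have been converted into regret bounds in other settings, for example in~\cite{Dann}.

Sections~\ref{sec:formulation} and~\ref{sec:preliminaries} recall the model and two elementary facts. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:proof} contains the proof. Appendix~\ref{app:discussion} compares it with the standard analysis and removes one logarithm from the bound.

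\section{Problem Formulation}
\label{sec:formulation}

We use the model of~\cite{Source}. Two nodes report on a random variable $\mathbf{u}$ that the DC cannot see. The honest report is $\mathbf{u}+\mathbf{n}_h$, where the noise has a known symmetric density supported in $[-\Delta,\Delta]$. The adversarial report is $\mathbf{u}+\mathbf{n}_a$, where $\mathbf{n}_a$ is independent of $\mathbf{u}$ and has a density $g$ of the adversary's choosing. The DC cannot tell the two apart. It commits to a threshold $\eta\in\LDC\triangleq[\eta_{\min},\eta_{\max}]$, with $\eta_{\min}\geq 2$, and accepts when the reports differ by at most $\eta\Delta$.

Write $\mathsf{PA}(g,\eta)$ for the probability of acceptance, and $\mathsf{MMSE}(g,\eta)$ for the least mean squared error in estimating $\mathbf{u}$ given acceptance. The utilities of the players are $\mathsf{Q}_{\mathsf{DC}}(\mathsf{MMSE},\mathsf{PA})$ and $\mathsf{Q}_{\mathsf{AD}}(\mathsf{MMSE},\mathsf{PA})$. The function $\mathsf{Q}_{\mathsf{AD}}$ is strictly increasing in each argument and is hidden from the DC. Among the adversary's best responses to $\eta$, let $g^*_\eta$ be one that is worst for the DC. We denote the resulting acceptance probability by $\alpha(\eta)$ and the resulting DC utility by $\Ut(\eta)$. The \emph{gap} of $\eta$ is
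\begin{align}
    \Gamma(\eta)\triangleq\sup_{\eta'\in\LDC}\Ut(\eta')-\Ut(\eta).
\end{align}

The game is repeated against a myopic adversary. In round $t$, a policy $\pi$ selects $\eta_t$ as a function of the history $\mathcal{H}_{t-1}$ of earlier thresholds, reports, and decisions. The DC then sees the acceptance indicator $Z_t\in\{0,1\}$, which obeys
\begin{align}
    \mathbb{E}[Z_t\mid\mathcal{H}_{t-1}]=\alpha(\eta_t).
    \label{eq:feedback}
\end{align}
The cumulative regret of $\pi$ is
\begin{align}
    \Reg_T(\pi)\triangleq\mathbb{E}\Big[\sum_{t=1}^T\Gamma(\eta_t)\Big].
\end{align}

\section{Preliminaries}
\label{sec:preliminaries}

Let $c_\eta(a)$ be the maximum of $\mathsf{MMSE}(g,\eta)$ over densities with $\mathsf{PA}(g,\eta)\geq a$, and let $F_\eta(a)\triangleq\mathsf{Q}_{\mathsf{DC}}(c_\eta(a),a)$. The DC can evaluate $F_\eta$ without knowing $\mathsf{Q}_{\mathsf{AD}}$. As observed in~\cite{GoCJournal}, $g^*_\eta$ attains the maximum defining $c_\eta(\alpha(\eta))$. Otherwise, the adversary could raise the error without lowering the acceptance probability, and $g^*_\eta$ would not be a best response. Hence
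\begin{align}
    \Ut(\eta)=F_\eta(\alpha(\eta)).
    \label{eq:curve}
\end{align}

We also use Hoeffding's lemma~\cite{Hoeffding} for a random variable $Z\in\{0,1\}$ with mean $a$:
\begin{align}
    \mathbb{E}\big[e^{\lambda(Z-a)}\big]\leq e^{\lambda^2/8},
    \qquad\lambda\in\mathbb{R}.
    \label{eq:hoeffding}
\end{align}
Indeed, the logarithm of the left-hand side vanishes at $\lambda=0$ together with its first derivative. Its second derivative is $q(1-q)\leq1/4$, where $q=ae^\lambda/(1-a+ae^\lambda)$.

\section{Main Results}
\label{sec:main}

For $r>0$, define the annulus
\begin{align}
    \Lambda_r\triangleq\{\eta\in\LDC: r/2<\Gamma(\eta)\leq r\}.
\end{align}
The four assumptions below are those of~\cite{Source}.

\noindent\textbf{A1.} The utility $\Ut$ takes values in $[0,1]$.

\noindent\textbf{A2.} The set $\LDC$ has diameter at most $1$ in a metric $\mathcal{D}$, and $|\Ut(\eta)-\Ut(\eta')|\leq\mathcal{D}(\eta,\eta')$ for all $\eta,\eta'\in\LDC$.

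\noindent\textbf{A3.} Each $F_\eta$ is $\ell$-Lipschitz on $[0,1]$. Put $\bar\ell\triangleq\max\{1,\ell\}$.

\noindent\textbf{A4.} There are constants $C_z>0$ and $d_z\geq0$ such that, for each $r\in(0,1]$, at most $C_zr^{-d_z}$ sets of $\mathcal{D}$-diameter at most $r/8$ suffice to cover $\Lambda_r$.

Algorithm~\ref{alg:zooming} restates~\cite[Algorithm~1]{Source}. During phase $i$, it keeps a set $\mathcal{S}_i$ of active thresholds. For $v\in\mathcal{S}_i$, the counter $N_i(v)$ records the earlier plays of $v$ in this phase. The fraction of those plays that were accepted is $\widehat\alpha_i(v)$, which is $0$ if there were none. With $\epsilon_i(n)\triangleq\sqrt{8i/(2+n)}$, the estimate and the radius of $v$ are
\begin{align}
    \Uh_i(v)\triangleq\Pi_{[0,1]}\big(F_v(\widehat\alpha_i(v))\big),
    \quad
    \rho_i(v)\triangleq\bar\ell\,\epsilon_i(N_i(v)),
\end{align}
where $\Pi_{[0,1]}$ is the projection onto $[0,1]$. The \emph{ball} of $v$ is $\{\eta\in\LDC:\mathcal{D}(\eta,v)\leq\rho_i(v)\}$. These quantities are always computed from the current counters, including for a threshold that has just been activated. The choices left open by the algorithm may be made by any measurable rule based on the history.

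\begin{algorithm}[t]
\caption{The Zooming Algorithm of~\cite{Source}}
\label{alg:zooming}
\begin{algorithmic}[1]
\For{phases $i=1,2,\ldots$}
    \State $\mathcal{S}_i\gets\emptyset$
    \For{each of the next $2^i$ rounds $t$}
        \If{some threshold lies in no active ball}
            \State Add one such threshold to $\mathcal{S}_i$, with counter $0$
        \EndIf
        \State Play $\eta_t\in\arg\max_{v\in\mathcal{S}_i}\{\Uh_i(v)+2\rho_i(v)\}$
        \State Observe $Z_t$; update $N_i(\eta_t)$ and $\widehat\alpha_i(\eta_t)$
    \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that A1--A4 hold. For every $T\geq2$, the policy $\pi_{\mathsf{Z}}$ of Algorithm~\ref{alg:zooming} satisfies
\begin{align}
    \Reg_T(\pi_{\mathsf{Z}})
    \leq
    204\left(C_z\bar\ell^{2}\ln^2T\right)^{\frac{1}{d_z+2}}
    T^{\frac{d_z+1}{d_z+2}}.
    \label{eq:main}
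\end{align}
\end{theorem}

This is~\cite[Theorem~1]{Source}, with a number in place of the implied constant.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Set $p\triangleq d_z+2$. The first lemma bounds the gap of a threshold at the moment it is played.

\begin{lemma}
\label{lem:optimism}
Let $\mathcal{E}_i$ be the event that $\Gamma(\eta_t)\leq3\rho_i(\eta_t)$ in every round $t$ of phase $i$, where the radius is taken before the update. Then $\Pr(\mathcal{E}_i)\geq1-2^{-i}$.
\end{lemma}

\begin{proof}
Fix $j,n\in\{1,\ldots,2^i\}$. For a round $t$ of phase $i$, let $B_t$ indicate that $t$ is among the first $n$ plays of the $j$th threshold activated in the phase. Put $X_{j,n}\triangleq\sum_tB_t(Z_t-\alpha(\eta_t))$. Since $B_t$ is determined by $\mathcal{H}_{t-1}$, applying \eqref{eq:feedback} and \eqref{eq:hoeffding} round by round gives $\mathbb{E}\exp(\lambda X_{j,n}-\frac{\lambda^2}{8}\sum_tB_t)\leq1$. As $\sum_tB_t\leq n$, Markov's inequality with $\lambda=\pm4\epsilon_i(n)$ yields
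\begin{align*}
    \Pr\big(|X_{j,n}|>n\epsilon_i(n)\big)
    \leq2e^{-2n\epsilon_i(n)^2}\leq2e^{-5i}.
\end{align*}
The union of these $4^i$ events has probability at most $(8e^{-5})^i\leq2^{-i}$. Suppose that none of them occurs. Then every active $v$ satisfies $|\widehat\alpha_i(v)-\alpha(v)|\leq\epsilon_i(N_i(v))$ throughout the phase, including when $N_i(v)=0$, since $\epsilon_i(0)>1$. By \eqref{eq:curve}, A3, and A1, it follows that $|\Uh_i(v)-\Ut(v)|\leq\rho_i(v)$.

When $\eta_t$ is selected, the active balls cover $\LDC$, because a newly activated threshold has radius greater than $1$. Take any $\eta\in\LDC$ and an active $v$ whose ball contains it. By A2 and the selection rule,
\begin{align*}
    \Ut(\eta)
    &\leq\Ut(v)+\rho_i(v)
    \leq\Uh_i(v)+2\rho_i(v)\\
    &\leq\Uh_i(\eta_t)+2\rho_i(\eta_t)
    \leq\Ut(\eta_t)+3\rho_i(\eta_t).
\end{align*}
Taking the supremum over $\eta$ shows that $\mathcal{E}_i$ holds.
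\end{proof}

The second lemma counts the rounds spent in one annulus.

\begin{lemma}
\label{lem:annulus}
For $r\in(0,1]$, the expected number of rounds $t$ of phase $i$ with $\eta_t\in\Lambda_r$ is at most $288\,C_z\bar\ell^2\,i\,r^{-p}$.
\end{lemma}

\begin{proof}
Let $b\triangleq\bar\ell^2i/r^2\geq1$ and $n\triangleq\lceil288b\rceil-2$. Then $288b\leq n+2\leq512b$, or equivalently
\begin{align}
    r/8\leq\bar\ell\,\epsilon_i(n)\leq r/6.
    \label{eq:window}
\end{align}
We may assume that $\Lambda_r\neq\emptyset$. By A4, it is a union of $k$ sets of diameter at most $r/8$, where $1\leq k\leq C_zr^{-d_z}$.

Assume $\mathcal{E}_i$. Consider one of these sets, and let $v$ be the first of its thresholds to be activated in the phase, if there is one. A play of $v$ with $N_i(v)=n$ would give $\Gamma(v)\leq r/2$ by \eqref{eq:window}, contrary to $v\in\Lambda_r$. So $N_i(v)$ never passes $n$. By \eqref{eq:window} again, the ball of $v$ contains the whole set until the phase ends, and no other threshold of the set is activated. Thus, on $\mathcal{E}_i$, each set receives at most $n$ plays.

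The expected number of rounds in $\Lambda_r$ is therefore at most $kn+2^i\Pr(\mathcal{E}_i^c)\leq k(n+1)\leq288kb$.
\end{proof}

We finish by integrating over $r$. Let $W(r)$ be the expected number of rounds $t\leq T$ with $\eta_t\in\Lambda_r$. Applying \eqref{eq:identity} to each $\Gamma(\eta_t)$ and using Tonelli's theorem, we get
\begin{align}
    \Reg_T(\pi_{\mathsf{Z}})=\int_0^\infty W(r)\,dr.
    \label{eq:regret-integral}
\end{align}
Let $m$ be the phase that contains round $T$, and put $K\triangleq288\,C_z\bar\ell^2m^2$. Lemma~\ref{lem:annulus} gives $W(r)\leq Kr^{-p}$ for $r\leq1$. Since $\Gamma\leq1$, we have $\Lambda_r\subseteq\Lambda_1$ for $1<r<2$ and $\Lambda_r=\emptyset$ for $r\geq2$. Hence $W(r)\leq\min\{T,K(2/r)^p\}$ for all $r>0$. Substituting $r=2(K/T)^{1/p}s$ in \eqref{eq:regret-integral}, we obtain
\begin{align}
    \Reg_T(\pi_{\mathsf{Z}})
    &\leq2K^{1/p}\,T^{1-1/p}\int_0^\infty\min\{1,s^{-p}\}\,ds
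    \nonumber\\
    &\leq4K^{1/p}\,T^{1-1/p},
    \label{eq:final}
\end{align}
because $p\geq2$. Phase $m$ starts in round $2^m-1$, so $2^m\leq T+1\leq T^2$ and $m\leq3\ln T$. Since $4(288\cdot9)^{1/p}\leq204$, the bound \eqref{eq:main} follows. \hfill$\square$

\appendices

\section{Discussion of the Proof}
\label{app:discussion}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Comparison with the Standard Analysis}

The proof in~\cite[Section~2]{KSU08} also begins with concentration and optimism. After that point, it takes four steps that we avoid.

First, it extends the gap bound from the arm being played to all arms at all times~\cite[Lemma~2.5]{KSU08}. This requires going back to the last play of an arm and comparing two consecutive radii. The smoothness and goodness conditions checked in~\cite[Lemma~2]{Source} are the abstract form of this step. We use the gap bound only at the moment of play.

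Second, it bounds the distance between any two active arms from below in terms of their gaps~\cite[Corollary~2.6]{KSU08}. In Lemma~\ref{lem:annulus}, the one statement that $N_i(v)$ never passes $n$ both limits the plays of $v$ and excludes the other thresholds of its set.

Third, it splits the arms at a cutoff, sums a geometric series over the dyadic classes above the cutoff, and balances this sum against the regret of the remaining arms~\cite[Claim~2.7]{KSU08}. We use the equality \eqref{eq:regret-integral}, and the exponent comes from a change of variables.

Fourth, it adds the regret of failed phases and sums a second geometric series over the phases. For us, a failure costs at most one extra play per covering set in expectation, and the phases contribute only the factor $m^2$ in $K$.

\subsection{Removing One Logarithm}

For directly observed rewards, \cite[Theorem~2.4]{KSU08} has $\ln T$ where \eqref{eq:main} has $\ln^2T$. Our argument gives the same improvement under acceptance feedback, at the price of one geometric series. Apply the computation leading to \eqref{eq:final} to the $2^i$ rounds of phase $i$ alone, with $K_i\triangleq288\,C_z\bar\ell^2i$ in place of $K$. The expected regret of that phase is then at most $4K_i^{1/p}2^{i(1-1/p)}$. Since $2^{1-1/p}\geq\sqrt2$ and $2^m\leq2T$,
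\begin{align*}
    \Reg_T(\pi_{\mathsf{Z}})
    &\leq4K_m^{1/p}\sum_{i=1}^m2^{i(1-1/p)}
    \leq32K_m^{1/p}\,T^{1-1/p}\\
    &=O\Big(\big(C_z\bar\ell^2\ln T\big)^{\frac1{d_z+2}}\,
    T^{\frac{d_z+1}{d_z+2}}\Big).
\end{align*}

\end{document}
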